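# Dimension-free rates for monotone variational inequalities on unconditional convex bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the families of unconditional convex bodies on which monotone variational inequalities can be solved at a rate independent of the dimension. The operator is bounded and Hölder continuous of exponent $\nu\in(0,1]$ in the norm defined by the body. Methods are deterministic and use $N$ evaluations. Exactly three cases occur. If disjointly supported vectors span almost isometric cross-polytopes of every dimension, no rate exists. If this fails but they span such cubes, the optimal rate is $(\log N)^{-\nu}$ for $\nu<1$, and lies between $(\log N)^{-2}$ and $(\log N)^{-1}$ for $\nu=1$. Otherwise a polynomial rate is attainable. The main step is a method with a logarithmic rate on every family outside the first case.

**Keywords.** Nonsmooth variational inequality, monotone map, gap function, oracle complexity, absolute norm.

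**AMS Subject classification.** 90C33, 90C60, 65K15, 46B42.

## 1 Introduction

Given a compact convex set $X\subset\mathbb R^n$ and a continuous monotone map $F:X\to\mathbb R^n$, the variational inequality (VI) asks for $x^*\in X$ with
$$\langle F(x^*),x-x^*\rangle\ge0\qquad\forall\,x\in X.$$
It models traffic, market and Nash equilibria [5]. Accuracy is measured by the primal and dual gap functions
$$\varphi(x)=\max_{y\in X}\langle F(x),x-y\rangle,\qquad \psi(x)=\max_{y\in X}\langle F(y),x-y\rangle .$$
They satisfy $0\le\psi\le\varphi$ on $X$ and vanish exactly at the solutions.

Descent methods based on regularizations of $\varphi$ go back to [6, 23]. Panicucci, Pappalardo and Passacantando [18] proved convergence of such a method for locally Lipschitz monotone operators on bounded sets, and asked for its rate. Their method leaves the metric free, and they test it on boxes. This raises a question about all methods: on which bounded sets can the rate be independent of $n$, when the regularity of $F$ is measured in the norm defined by the set itself?

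If $F$ is the gradient of a convex function, the shape of the set is no obstacle. The conditional gradient method gives $\psi=O(N^{-\nu})$ on every symmetric convex body, and this is nearly optimal on cubes [8]. For general monotone operators, the bounds for mirror descent and mirror prox [14, 15, 20, 21] require a uniformly convex function of bounded range on $X$. They therefore depend on $n$ for both cubes and cross-polytopes. Area convexity overcomes the difficulty of cubes for bilinear box-simplex problems [19]. The diagonal methods of [4] are analyzed in terms of a fixed diagonal smoothness matrix. The conditional gradient method converges for smooth monotone VI [10], and has rates with instance-dependent constants on polytopes under a coercivity condition [9].

In this paper we answer the question for unconditional bodies, that is, symmetric convex bodies invariant under sign changes of the coordinates. Theorem 4.1 shows that large cross-polytopes are the only obstruction to a dimension-free rate. In their absence the rate is $O((\log N)^{-\nu})$, whatever the shape of the bodies. If large cubes are present, this order is optimal for $\nu<1$. The logarithmic case includes cubes, products of Euclidean balls, intersections of arbitrarily many centered axis-parallel ellipsoids, and iterated $\ell_r$-sums of any depth with exponents ranging over $[r_0,\infty]$, where $r_0>1$. The polynomial case follows from known results. For $\nu=1$ our bounds differ by a factor $\log N$.

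Several ingredients are borrowed. Coordinatewise scaling and clipping come from online learning [2, 3, 11]. Lemma 2.1 is a variant of recursive regularization [1] with shrinking sets. Lemma 2.2 follows the proofs that expanders embed poorly in $L_1$ [13] and in spaces whose ball embeds uniformly in Hilbert space [17]. Theorem 2.1 is in the spirit of Wells' theorem on smooth functions on $c_0$ [22]. The lower bounds use resisting oracles [8, 15], and Example 4.1 adapts Gossez's skew operator [7].

We now fix the notation. Absolute values, products, powers and inequalities of vectors are componentwise. A norm is *absolute* if $|x|\le|y|$ implies $\|x\|\le\|y\|$. The unit balls of such norms are the unconditional bodies. The dual norm $\|\cdot\|_*$ is then absolute, and $\langle|g|,|x|\rangle\le\|g\|_*\|x\|$. Sections 2 and 3 use the following assumptions.

**(A1)** *The norm $\|\cdot\|$ is absolute, $X$ is a nonempty compact convex subset of its unit ball, and $\theta x\in X$ whenever $x\in X$ and $\theta\in[0,1]^n$.*

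**(A2)** *For known constants $0<L\le M$ and $0<\nu\le1$, we have $\|F(x)\|_*\le M$ and $\|F(x)-F(y)\|_*\le L\|x-y\|^\nu$ on $X$.*

**(A3)** *The map $F$ is monotone on $X$.*

**(A4)** *The dual norm is $q$-concave with constant $D$, where $2\le q<\infty$. That is, for every finite family of vectors,*
$$\Big(\sum_j\|g^j\|_*^q\Big)^{1/q}\le D\,\Big\|\Big(\sum_j|g^j|^q\Big)^{1/q}\Big\|_* .$$

## 2 Gap functions

Throughout, $\lambda\ge2$ is an integer parameter. A procedure has *exponential cost* if it uses at most $(2^\lambda M/L)^c$ evaluations of $F$, with $c$ an absolute constant. We first show that it suffices to control $\psi$.

**Lemma 2.1.** *Let (A1) hold. Suppose that a procedure of exponential cost returns a point with $\psi\le C_0L\lambda^{-\nu}$ for every operator satisfying (A2)–(A3), for any constants $L\le M$. Then another procedure of exponential cost returns a point with*
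$$\varphi\le\Big(4+\frac{C_0}{1-2^{-\nu}}\Big)L\lambda^{-\nu}.$$

**Proof.** Let $J=\lceil\log_2\lambda\rceil$ and $Z_0=X$. For $k<J$, given $Z_k=c^k+2^{-k}X\subset X$, apply the procedure to $y\mapsto F(c^k+2^{-k}y)$. This operator has Hölder constant $2^{-k\nu}L$. We obtain $x^k\in Z_k$ with
$$2^k\langle F(x),x^k-x\rangle\le C_02^{-k\nu}L\lambda^{-\nu}\qquad\forall\,x\in Z_k. \tag{1}$$
Set $Z_{k+1}=(x^k+Z_k)/2\subset Z_k$. Finally, let $x$ minimize $\langle F(x^{J-1}),\cdot\rangle$ on $Z_J$. The total cost is exponential.

Given $u^0\in X$, put $u^{k+1}=(x^k+u^k)/2\in Z_{k+1}$. Since $x-u^k=2(x-u^{k+1})+(x^k-x)$,
$$\langle F(x),x-u^0\rangle=2^J\langle F(x),x-u^J\rangle+\sum_{k<J}2^k\langle F(x),x^k-x\rangle .$$
The set $Z_J$ contains $x^{J-1}$ and has diameter at most $2^{1-J}$. Hence the first term is at most
$$2^J\langle F(x)-F(x^{J-1}),x-u^J\rangle\le4L2^{-J\nu}.$$
The sum is bounded by (1). □

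The next lemma uses a theorem of Odell and Schlumprecht [16, Theorem 2.1]: *if an infinite-dimensional Banach space has an unconditional basis and does not contain the spaces $\ell_\infty^k$ uniformly, then its unit sphere is uniformly homeomorphic to that of $\ell_1$.* By homogeneous extension, the same holds for the unit balls.

Let $\xi=(\xi_1,\dots,\xi_T)$ have independent entries with $\mathbb P(\xi_t\ge a)=2^{-a}$ for $a=0,1,\dots$. Two values of $\xi$ are *neighbors* if they differ by at most one in every entry.

**Lemma 2.2.** *Under (A4) there is a constant $C_1$, depending only on $q$ and $D$, with the following property. If $f(\xi)\in\mathbb R^n$ is bounded and its values at neighbors differ by at most $\delta$ in $\|\cdot\|_*$, then $\mathbb E\|f-\mathbb Ef\|_*\le C_1\delta$.*

**Proof.** Let $\pi(a)=2^{-a-1}$. Consider the Markov chain $P$ that moves from $a$ to $a+1$ with probability $1/6$, moves to $a-1$ with probability $1/3$ if $a\ge1$, and otherwise stays. It is reversible for $\pi$. It is positive semidefinite on $L_2(\pi)$, because it stays with probability at least $1/2$.

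Write $\nabla f(a)=f(a+1)-f(a)$. If $f(0)=0$, then $\sqrt2\,\|f\|_{L_2}=\|f+\nabla f\|_{L_2}$, so $\|f\|_{L_2}^2\le6\|\nabla f\|_{L_2}^2$. Also $\langle f,(I-P)f\rangle=\|\nabla f\|_{L_2}^2/6$. Thus $0\le P\le35/36$ on functions of mean zero, and the same holds for $P^{\otimes T}$.

Let $\xi'$ be an independent copy of $\xi$, and let $\xi^+$ be obtained from $\xi$ by one step of $P^{\otimes T}$. For indicator functions, the spectral bound gives
$$\mathbb E|f(\xi)-f(\xi')|\le36\,\mathbb E|f(\xi)-f(\xi^+)|. \tag{2}$$
Integration over level sets extends (2) to bounded real functions. Summation over coordinates extends it to bounded $\ell_1$-valued functions.

Suppose now that the lemma fails. Then there is a sequence of norms satisfying (A4), and of maps $f$ with $\delta=1$, along which $R=\mathbb E\|f(\xi)-f(\xi')\|_*\to\infty$. The $\ell_q$-sum of these spaces is $q$-concave. It therefore has cotype $q$ [12, Section 1.f] and does not contain the $\ell_\infty^k$ uniformly. Let $U$ be a uniform homeomorphism from its unit ball onto that of $\ell_1$.

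After subtracting a suitable value of $f$, we may assume that $R_0=\mathbb E\|f\|_*\in[R/2,R]$. Put $h=f/\max\{R_0,\|f\|_*\}$. By (2), $\mathbb E\big|\|f\|_*-R_0\big|\le36$, so
$$\mathbb E\|h(\xi)-h(\xi')\|_*\ge(R-72)/R_0\ge1-72/R_0 .$$
On the other hand, $h$ changes by at most $2/R_0$ between neighbors. Uniform continuity of $U$ and (2) give $\mathbb E\|Uh(\xi)-Uh(\xi')\|_1\to0$. Uniform continuity of $U^{-1}$ then gives $\mathbb E\|h(\xi)-h(\xi')\|_*\to0$, a contradiction. □

Monotonicity bounds the dual gap of an average by the regret against a fixed comparison point. The next result allows the comparison point to change with time, provided that each coordinate changes rarely.

**Theorem 2.1.** *Let (A1)–(A4) hold. Let $Q\ge2$ be a power of two and $T=2Q^52^\lambda$. Take $u,x^1,\dots,x^T\in X$, and put $\bar x=\frac1T\sum_tx^t$ and $m=(u+\bar x)/2$. Let $m^1,\dots,m^T$ be points such that*

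*(a) for every $i$, the set $\mathcal T_i=\{t:m_i^t\ne m_i\}$ has at most $2Q^2$ elements;*

*(b) the smallest coordinate box containing $m,m^1,\dots,m^T$ lies in $X$.*

*Then*
$$\frac12\langle F(u),\bar x-u\rangle\le\frac1T\sum_t\langle F(x^t),x^t-m^t\rangle+32C_1L\lambda^{-\nu}+\frac{22M}Q. \tag{3}$$

**Proof.** Let $v$ be the vector of side lengths of the box, so that $\|v\|\le2$. Let $A=\log_2(2Q^3)$. For $t\in\mathcal T_i$, define
$$\kappa_{t,i}=\min\Big\{1,\ \frac1\lambda\Big(\xi_t-\max\big(\{A\}\cup\{\xi_s:s\in\mathcal T_i\setminus\{t\}\}\big)\Big)_+\Big\},$$
and set
$$z_i=m_i+\sum_{t\in\mathcal T_i}\kappa_{t,i}(m_i^t-m_i).$$
For each $i$, at most one $\kappa_{t,i}$ is positive. Hence the random point $z$ lies in the box.

Between neighbors, each $\kappa_{t,i}$ changes by at most $2/\lambda$, and at most two of them change for each $i$. So $z$ changes by at most $4v/\lambda$ componentwise. With $\bar F=\mathbb EF(z)$, Lemma 2.2 gives
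$$\mathbb E\|F(z)-\bar F\|_*\le8C_1L\lambda^{-\nu}. \tag{4}$$

The event $E_t=\{\xi_t\ge A+\lambda\}$ has probability $Q^2/T$. On $E_t$ we have $z_i=m_i^t$, unless $\xi_s>A$ for some $s\in\mathcal T_i\setminus\{t\}$. This exception is independent of $E_t$ and has probability at most $2Q^22^{-A}=1/Q$. Put $z^t=\mathbb E[z\mid E_t]$ and $\bar z=\frac1T\sum_tz^t$. Using (a) for the second estimate, we obtain
$$\|z^t-m^t\|\le2/Q,\qquad\|\bar z-m\|\le4/Q. \tag{5}$$

Monotonicity for the pairs $(u,z)$ and $(z,x^t)$ gives
$$\langle F(u),z-u\rangle\le\langle F(x^t),x^t-z\rangle+\langle F(z),2z-u-x^t\rangle .$$
Take the expectation given $E_t$ and average over $t$. By (5), the left side is at least $\frac12\langle F(u),\bar x-u\rangle-4M/Q$. The first term on the right is at most the average in (3) plus $2M/Q$.

In the last term, write $F(z)=\bar F+(F(z)-\bar F)$. The contribution of $\bar F$ is $2\langle\bar F,\bar z-m\rangle\le8M/Q$. The remainder is at most
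$$4\,\mathbb E\big[W\|F(z)-\bar F\|_*\big],\qquad W=Q^{-2}\sum_t\mathbf 1_{E_t}.$$
The variable $W$ has mean one and variance at most $Q^{-2}$. By (4), the remainder is therefore at most $32C_1L\lambda^{-\nu}+8M/Q$. Adding the estimates proves (3). □

## 3 The method

The method predicts a point from the earlier values of $F$. A component of $F$ that is large compared with its own history is clipped before it is recorded. Each coordinate undergoes few significant clippings, so Theorem 2.1 will justify discarding the clipped parts.

On a box this is enough. On a general set, the predicted point must first be corrected by shrinking some of its coordinates. The correction is itself a VI on a box.

By (A4) and [12, Proposition 1.d.8], there is an absolute norm $\|\cdot\|_\circ$ that is $q$-concave with constant one and satisfies
$$\|g\|_*\le\|g\|_\circ\le D'\|g\|_*,$$
where $D'$ depends only on $q$ and $D$. For $s>0$, put
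$$\sigma(g)=\max_{x\in X}\langle g,x\rangle,\qquad\Theta(h,s)=2\big\|\big(|h|^q+(\gamma s)^q\big)^{1/q}\big\|_\circ ,$$
with $\gamma$ as specified below.

**Algorithm**

**0.** (Initial step) Let $Q$ be the least power of two with $Q\ge(\lambda M/L)^2$. Set $\gamma=Q^{-1/2}$ and $T=2Q^52^\lambda$. Choose $s^0>0$ with $\|s^0\|_*\le M$. Set $G^0=0$ and $t=1$.

**1.** (Prediction) Let $h^t$ minimize $\sigma(-G^{t-1}-h)+\Theta(h,s^{t-1})$. Set
$$y^t=\nabla_h\Theta(h^t,s^{t-1}),\qquad w^t=s^{t-1}/Q.$$

**2.** (Correction) **If** $X=[0,1]^n$ with the $\ell_\infty$ norm, **then** set $x^t=y^t$. **Else** consider on $[0,1]^n$ the operator
$$H^t(\theta)=y^tF(\theta y^t)-w^t|y^t|.$$
Apply to it the box version of this algorithm, combined with Lemma 2.1, with the same $\lambda,L,\nu$ and with the bound $2TM$ in place of $M$. Call the result $\theta^t$ and set $x^t=\theta^ty^t$.

**3.** (Update) Evaluate $g^t=F(x^t)$. Let $e_i^t$ be the projection of $g_i^t$ onto $[-w_i^t,w_i^t]$. Set
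$$G^t=G^{t-1}+e^t,\qquad s^t=s^{t-1}+|g^t|.$$

**4.** (Stopping criterion) **If** $t=T$, **then** return $\bar x=\frac1T\sum_tx^t$. **Else** increase $t$ by one and go to step 1.

**Lemma 3.1.** *Under (A1)–(A4), step 1 is well defined and $y^t\in X$. Moreover, for a constant $C_2$ depending only on $q$ and $D$,*
$$\frac1T\sum_t\langle e^t,y^t-u\rangle\le C_2\gamma M\qquad\forall\,u\in X. \tag{6}$$

**Proof.** Given $a>0$, choose $\zeta\ge0$ with $\langle\zeta,a\rangle=\|a\|_\circ$ and $\langle\zeta,|g|\rangle\le\|g\|_\circ$ for all $g$. By $q$-concavity with constant one, the function $c\mapsto\|c^{1/q}\|_\circ$ is concave on $\mathbb R^n_+$. It dominates $\langle\zeta,c^{1/q}\rangle$, with equality at $c=a^q$. The gradient of this minorant is therefore a supergradient there:
$$\|b\|_\circ\le\|a\|_\circ+\frac1q\sum_i\zeta_ia_i^{1-q}(b_i^q-a_i^q)\qquad\forall\,b\ge0.$$

Take $a=(|h|^q+(\gamma s)^q)^{1/q}$ and expand $|h_i+d_i|^q$ to second order. For $|d|\le a$ we get
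$$\Theta(h+d,s)\le\Theta(h,s)+\langle y,d\rangle+q2^{q-2}\sum_i\zeta_i\frac{d_i^2}{a_i}, \tag{7}$$
where $y=2\zeta\operatorname{sign}(h)(|h|/a)^{q-1}$. Since $\Theta(\cdot,s)$ is convex, (7) shows that it is differentiable with gradient $y$.

The minimum in step 1 exists because $\Theta(h,s)\ge2\|h\|_*$. Its optimality condition is $y^t\in\partial\sigma(-G^{t-1}-h^t)$, and this set is contained in $X$.

Let $\Phi_t=\min_h\{\sigma(-G^t-h)+\Theta(h,s^t)\}$. Then $\Phi_T\ge\sigma(-G^T)$ and $\Phi_0\le2\gamma D'M$. To bound $\Phi_t$, take $h=h^t-e^t$. By the triangle inequality, replacing $s^{t-1}$ by $s^t$ increases $\Theta$ by at most $2\gamma D'M$. Now apply (7) at $(h^t,s^{t-1})$, noting that $|e^t|\le\gamma^2s^{t-1}\le\gamma a$. This gives
$$\Phi_t\le\Phi_{t-1}-\langle e^t,y^t\rangle+(q2^{q-2}+2)\gamma D'M .$$
Summation over $t$ proves (6). □

**Theorem 3.1.** (Dimension-free convergence) *Let (A1)–(A4) hold. For every integer $\lambda\ge2$, the algorithm combined with Lemma 2.1 returns $x\in X$ with*
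$$\varphi(x)\le CL\lambda^{-\nu}$$
*after at most $(2^\lambda M/L)^c$ evaluations of $F$. The constant $c$ is absolute, and $C$ depends only on $q$, $D$ and $\nu$.*

**Proof.** By Lemma 2.1, it suffices to show that the algorithm has exponential cost and that $\psi(\bar x)=O(L\lambda^{-\nu})$. Fix $u\in X$ and put $m=(u+\bar x)/2$. Define $\rho^t\in[0,1]^n$ by
$$\rho_i^t=\begin{cases}e_i^t/g_i^t&\text{if }|g_i^t|>w_i^t\text{ and }s_i^t>s_i^T/Q,\\1&\text{otherwise.}\end{cases}$$
If $\rho_i^t<1$, then $(Q+1)|g_i^t|>s_i^t>s_i^T/Q$. For each $i$, this happens at most $Q(Q+1)\le2Q^2$ times.

Furthermore, $\rho_i^tg_i^t$ can differ from $e_i^t$ only while $s_i^t\le s_i^T/Q$, and the difference is at most $|g_i^t|$. Hence
$$\sum_t|\rho^tg^t-e^t|\le s^T/Q,\qquad\|s^T\|_*\le2TM. \tag{8}$$

*Case 1.* Let $X=[0,1]^n$ with the $\ell_\infty$ norm. Here (A4) holds with $q=2$ and $D=1$. The points $m^t=\rho^tm+(1-\rho^t)y^t$ satisfy (a) and (b) of Theorem 2.1, and
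$$\langle g^t,x^t-m^t\rangle=\langle\rho^tg^t,y^t-m\rangle .$$
Since $|y^t-m|\le1$ componentwise, (6) and (8) bound the average of these terms by $C_2\gamma M+2M/Q$. This is $O(L/\lambda)$ by the choice of $Q$. Theorem 2.1 now gives $\psi(\bar x)=O(L\lambda^{-\nu})$. The number of evaluations is
$$T\le64(\lambda M/L)^{10}2^\lambda\le(2^\lambda M/L)^{14}.$$

*Case 2.* Let $X$ be general. By (A1), the operator $H^t$ is defined on $[0,1]^n$, and by (A3) it is monotone. Since $\|y^tg\|_1\le\|g\|_*$ for every $g$,
$$\|H^t(\theta)\|_1\le2TM,\qquad\|H^t(\theta)-H^t(\theta')\|_1\le L\|\theta-\theta'\|_\infty^\nu .$$
Case 1 and Lemma 2.1 apply to $H^t$. Writing $H=H^t(\theta^t)$, the bound on its primal gap reads
$$\sum_i\big[H_i\theta_i^t+(-H_i)_+\big]\le\delta,\qquad\delta=O(L\lambda^{-\nu}).$$
For each coordinate,
$$g_i^tx_i^t=\theta_i^t\big(H_i+w_i^t|y_i^t|\big)\le\big[H_i\theta_i^t+(-H_i)_+\big]+\min\{g_i^ty_i^t,\ w_i^t|y_i^t|\}.$$
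The minimum is at most $e_i^ty_i^t$. Therefore
$$\langle g^t,x^t\rangle\le\langle e^t,y^t\rangle+\delta. \tag{9}$$

This time take $m^t=\rho^tm$. Condition (a) holds as before, and (b) follows from (A1). By (9),
$$\langle g^t,x^t-m^t\rangle\le\delta+\langle e^t,y^t-m\rangle+\langle|\rho^tg^t-e^t|,|m|\rangle .$$
By (6) and (8), the average is at most $\delta+C_2\gamma M+2M/Q$. Theorem 2.1 gives $\psi(\bar x)=O(L\lambda^{-\nu})$.

Each correction uses at most $(2^{\lambda+1}TM/L)^{c'}$ evaluations, with $c'$ absolute. In view of the bound on $T$, the total cost is exponential. □

**Remark 3.1.** *Only evaluations of $F$ are counted. Step 1 is a convex problem that requires none. Assumption (A1) also covers the nonnegative part of a unit ball, so Theorem 3.1 applies to packing constraints whose norm satisfies (A4).*

## 4 Worst-case examples and classification

Let $\mathcal N$ be a nonempty family of absolute norms on spaces $\mathbb R^n$, where $n$ may vary. For each norm, let $X$ be its unit ball. Consider the operators satisfying (A2)–(A3) with $L=M=1$.

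A deterministic method knows the norm and $\nu$. It makes $N$ adaptively chosen evaluations and returns a point of $X$. For each norm, take the best worst-case value of $\varphi$ that such a method can guarantee, and let $\mathcal E_\varphi(N)$ be the supremum of these values over $\mathcal N$. Define $\mathcal E_\psi(N)\le\mathcal E_\varphi(N)$ in the same way.

Letting the norm range over $\mathcal N$ and $b^1,\dots,b^k$ over vectors with disjoint supports, put
$$\alpha_k=\sup\Big\{\Big\|\sum_jb^j\Big\|:\|b^j\|\le1\Big\},\qquad\beta_k=\inf\Big\{\Big\|\sum_jb^j\Big\|:\|b^j\|\ge1\Big\}.$$
Thus $\alpha_k=k$ means that such vectors span almost isometric $k$-dimensional cross-polytopes. Likewise, $\beta_k=1$ means that they span almost isometric cubes.

**Theorem 4.1.** (Classification) *Let $0<\nu\le1$. Exactly one of the following cases occurs. The estimates hold for all $N\ge2$, with constants $c,C>0$ depending only on $\mathcal N$ and $\nu$.*

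*(i) If $\alpha_k=k$ for all $k$, then $\mathcal E_\psi(N)\ge1/48$, even for affine operators.*

*(ii) If $\alpha_k<k$ for some $k$ and $\beta_l=1$ for all $l$, then*
$$\frac c{(\ln N)^\nu}\le\mathcal E_\psi(N)\le\mathcal E_\varphi(N)\le\frac C{(\ln N)^\nu}\qquad(\nu<1),$$
$$\frac c{(\ln N)^2}\le\mathcal E_\psi(N)\le\mathcal E_\varphi(N)\le\frac C{\ln N}\qquad(\nu=1).$$

*(iii) If $\alpha_k<k$ and $\beta_l>1$ for some $k$ and $l$, then $\mathcal E_\varphi(N)\le CN^{-c}$.*

The lower bounds come from two examples. In both, we fix a method, denote its queries by $x^1,\dots,x^N$, and denote its output by $x^{N+1}$.

**Example 4.1.** (Cross-polytopes) Let $k=(N+1)2^{N+1}+1$ and suppose that $\alpha_k=k$. Choose a norm and disjoint vectors $b^j\in X$ with $\|\sum_jb^j\|\ge k-1/2$. Restrict a norming functional of this sum to their supports, obtaining $f^1,\dots,f^k$. Then $\langle f^j,b^j\rangle\ge1/2$.

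The map $Sx=(\langle f^j,x\rangle)_j$ satisfies $\|Sx\|_1\le\|x\|$. The set $SX$ contains one half of each unit coordinate vector.

Put $I_0=\{1,\dots,k\}$. Once $x^t$ is known, consider the polytope of vectors $a\in[-1,1]^k$ that are supported on $I_{t-1}$ and orthogonal to $Sx^1,\dots,Sx^t$. At a vertex, all but at most $t$ of the coordinates in $I_{t-1}$ equal $\pm1$. By symmetry we can choose a vertex $a^t$ for which $I_t=\{i:a_i^t=1\}$ satisfies
$$|I_t|\ge(|I_{t-1}|-t)/2 .$$
By induction, $|I_t|+t-1\ge2^{-t}(k-1)$. In particular, $I_{N+1}$ is nonempty.

Define
$$A=\sum_{t=1}^N\big[a^t(a^{t+1})^\top-a^{t+1}(a^t)^\top\big],\qquad F(x)=\frac1{12}S^\top\Big(ASx-\frac{a^1}2\Big).$$
The matrix $A$ is skew, so $F$ is monotone. Each sequence $t\mapsto a_i^t$ consists of ones, then at most one other value, then zeros. Its total variation is at most 3. Since
$$A_{ij}=\sum_t\big[a_i^t(a_j^{t+1}-a_j^t)-a_j^t(a_i^{t+1}-a_i^t)\big],$$
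we get $|A_{ij}|\le6$. Thus (A2) holds with $L=M=1$.

We have $\langle a^s,Sx^t\rangle=0$ for $s\ge t$. So $F(x^t)$ depends only on $a^1,\dots,a^t$, and the construction is consistent with the run of the method.

Finally, take $y\in X$ such that $Sy$ is one half of a unit coordinate vector with index in $I_{N+1}$. Then $\langle a^t,Sy\rangle=1/2$ for every $t$. The sum defining $A$ telescopes, and
$$\psi(x^{N+1})\ge\langle F(y),x^{N+1}-y\rangle=\frac1{12}\Big(\frac14-\frac12\langle a^{N+1},Sx^{N+1}\rangle\Big)=\frac1{48}.$$

For cubes we need a monotone map that reveals its coordinates one at a time, yet has a polylogarithmic Hölder constant. Let $\Delta$ be the unit simplex of $\mathbb R^k$, where $k\ge2$. Put
$$\Lambda=\ln(1+k^2),\qquad\Lambda_1=192\Lambda\ln(7k),\qquad\Lambda_\nu=\frac{192\Lambda^\nu}{1-\nu}\quad(\nu<1).$$

**Lemma 4.1.** *There is a map $p:\mathbb R^k\to\Delta$ with the following properties.*

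*(a) The map $-p$ is monotone.*

*(b) $\|p(v)-p(v')\|_1\le\Lambda_\nu\|v-v'\|_\infty^\nu$ for all $v,v'$ and all $0<\nu\le1$.*

*(c) On the set where $v_t\le v_j$ for all $j>t$, the vector $p(v)$ is supported on $\{1,\dots,t\}$ and depends only on $v_1,\dots,v_t$.*

*(d) $p(v^*)=(0,\dots,0,1)$ for $v^*=(\frac12,\dots,\frac12,\frac14)$.*

**Proof.** Let $\ell(r)=\ln(1+k^2r)/\Lambda$ and $V(r)=\int_0^r\ell$. For $p\in\Delta$, define
$$\tau_j=\frac1k+\sum_{i\ge j}p_i,\qquad B_j(p)=\tau_j\ell(p_j)-\sum_{i\le j}V(p_i)+\sum_{i<j}p_i-\sum_{i>j}p_i+\frac jk .$$
Take $p,p'\in\Delta$ and put $d=p-p'$. The linear part of $B$ is skew, and $\sum_{j\ge i}d_j=\tau_i-\tau_i'$. Hence $\langle B(p)-B(p'),d\rangle$ equals
$$\sum_j\tau_j\big[V(p_j')-V(p_j)+\ell(p_j)d_j\big]+\sum_j\tau_j'\big[V(p_j)-V(p_j')-\ell(p_j')d_j\big].$$
Since $V''(r)=1/(\Lambda(r+k^{-2}))$, it follows that
$$\langle B(p)-B(p'),d\rangle\ge\frac1{2\Lambda}\sum_j\frac{(\tau_j+\tau_j')\,d_j^2}{p_j+p_j'+k^{-2}}. \tag{10}$$
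Thus $B$ is continuous and strictly monotone. Let $p(v)$ be the unique solution of the VI on $\Delta$ with operator $B+24v$. Equivalently, $p(v)$ is supported on the smallest components of $B(p(v))+24v$.

For $p=p(v)$ and $p'=p(v')$, the two variational inequalities give
$$\langle B(p)-B(p'),d\rangle\le-24\langle v-v',d\rangle. \tag{11}$$
This proves (a).

For (b), put $\delta=\|v-v'\|_\infty$ and $r=\|d\|_1$, and assume $r>0$. Write $P_j=p_j+p_j'$ and $R_j=\tau_j+\tau_j'$. Let $J$ be the largest index with $\sum_{j\ge J}P_j>r/2$. Then
$$\sum_{j\le J}|d_j|\ge r/2,\qquad R_J\ge2/k+r/2,\qquad R_1\le3.$$
Using $P_j/R_j\le\ln(R_j/R_{j+1})$ for $j<J$, we get
$$\Gamma:=\sum_{j\le J}\frac{P_j+k^{-2}}{R_j}\le\ln\frac{R_1}{R_J}+\frac32\le\min\Big\{\ln(7k),\ \ln\frac{28}r\Big\}.$$
The Cauchy–Schwarz inequality, (10) and (11) yield $r^2/4\le48\Lambda\Gamma\delta r$. That is, $r\le192\Lambda\Gamma\delta$, which proves (b) for $\nu=1$. For $\nu<1$, insert $\Gamma\le(28/r)^\mu/\mu$ with $\mu=(1-\nu)/\nu$ and solve for $r$.

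For (c), let $p$ solve the VI restricted to the face of $\Delta$ spanned by the first $t$ vertices. This solution depends only on $v_1,\dots,v_t$. For $j>t$,
$$B_j(p)-B_t(p)\ge\Big(p_t+\frac1k\Big)\big(1-\ell(p_t)\big)\ge0 .$$
If also $v_j\ge v_t$ for all $j>t$, then $p$ solves the full VI.

For (d), note that any two components of $B(p)$ differ by less than 6. So the last component of $B(p)+24v^*$ is strictly the smallest for every $p\in\Delta$. □

**Example 4.2.** (Cubes) Let $k=N+1$ and suppose that $\beta_k=1$. Choose a norm and disjoint unit vectors $b^j$ with $\|\sum_jb^j\|\le2$. Choose $f^j$ supported within the support of $b^j$, with $\|f^j\|_*=\langle f^j,b^j\rangle=1$.

Once $x^t$ is known, select among the unused pairs $(b^j,f^j)$ one that maximizes $|\langle f^j,x^t\rangle|$. Relabel it as $(b^t,f^t)$. Change the sign of both vectors if necessary, so that $\langle f^t,x^t\rangle\le0$. Define
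$$v(x)=(\langle f^t,x\rangle)_t,\qquad F(x)=-\frac1{\Lambda_\nu}\sum_tp_t(v(x))f^t .$$
By parts (a) and (b) of Lemma 4.1, this operator satisfies (A2)–(A3) with $L=M=1$.

The selection rule gives $v_t(x^t)\le v_j(x^t)$ for $j>t$. By part (c), $F(x^t)$ is determined by the first $t$ selections, so the construction is consistent.

The point $y=\sum_tv_t^*b^t$ lies in $X$ and has $v(y)=v^*$. By part (d),
$$\psi(x^k)\ge\langle F(y),x^k-y\rangle=\frac{1/4-v_k(x^k)}{\Lambda_\nu}\ge\frac1{4\Lambda_\nu}.$$

**Proof of Theorem 4.1.** The two examples give (i) and the lower bounds in (ii).

Suppose that $\alpha_k<k$ for some $k$. Grouping vectors shows that $\alpha_{jl}\le\alpha_j\alpha_l$. Hence $\alpha_j=O(j^{1/r_0})$ for some $r_0>1$. Sort disjoint vectors by decreasing norm and group them dyadically. This gives, uniformly on $\mathcal N$, an upper $r$-estimate
$$\Big\|\sum_jb^j\Big\|\le C\Big(\sum_j\|b^j\|^r\Big)^{1/r}\qquad(1<r<r_0).$$
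The dual of a lattice with such an estimate is $q$-concave for every $q>r/(r-1)$, with a constant depending only on $C$, $r$ and $q$ [12, Proposition 1.f.5 and Theorem 1.f.7]. So (A4) holds uniformly on $\mathcal N$. Theorem 3.1, with $\lambda$ proportional to $\ln N$, gives the upper bounds in (ii). For bounded $N$ the trivial estimate $\varphi\le2$ suffices.

Suppose in addition that $\beta_l>1$ for some $l$. The inequality $\beta_{jl}\ge\beta_j\beta_l$ similarly gives a uniform lower estimate with a finite exponent. By [12, 1.f.7, 1.d.8 and 1.f.1], the norms are then uniformly equivalent to norms with a common modulus of convexity of power type $r_1<\infty$. On such spaces, the average of $N$ mirror descent iterates satisfies $\psi=O(N^{-1/r_1})$ [15, 20]. Testing $\psi(x)$ at $x+t(y-x)$ gives
$$\varphi(x)\le\psi(x)/t+4t^\nu\qquad\forall\,t\in(0,1].$$
Optimizing over $t$ proves (iii). □

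## 5 Conclusions

On unconditional bodies, bounded Hölder monotone VI admit a deterministic dimension-free rate exactly when large cross-polytopes are absent. Whenever such a rate exists, a logarithmic one does. For $\nu<1$, large cubes then force $\exp(\Theta(\varepsilon^{-1/\nu}))$ evaluations for accuracy $\varepsilon$, whereas $O(\varepsilon^{-1/\nu})$ suffice for convex minimization.

The lower bounds apply to the descent method of [18], whatever its metric, parameters and line search. We have not determined the rate of that particular method. Our own method establishes the order of the complexity, and its constants are too large for practical use.

The exact power of the logarithm for Lipschitz operators remains open between one and two. We also leave open lower bounds for randomized methods, and norms that are not absolute, such as the spectral norm.
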